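# Your Neighbors Know, but Cannot Tell: Tight Bounds for Collaborative Backdoor Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized learning (DL) has no server that can test a suspicious model on everyone's data. Argus (Biswas et al., 2026) uses collaborative verification instead: the neighbors of a sender each recover a trigger, and reject the model when their triggers agree. We determine how light such a check can be in the worst case. Two neighbors with private data must distinguish a model with a trigger that always succeeds for both from a model in which no trigger exceeds a fixed success rate for both. For $k$-bit triggers and $D$-bit images with $100\log D\le k\le D$, this takes $\Theta(kD)$ bits, the size of $\Theta(k)$ raw images or $\Theta(D)$ triggers. The lower bound allows randomization, any number of rounds and unbounded computation, and holds on an explicit ReLU network of near-linear size. Below it, true and false positive rates differ by only $2^{-\Omega(k)}$. On these instances, every accurate protocol reveals $\Omega(kD)$ bits about the data. Under pure $\varepsilon$-differential privacy with $\varepsilon\le1$, verification needs $\Theta(kD/\varepsilon)$ validation images, whereas a trusted server needs $O(k+1/\varepsilon)$. For suitable sizes with $k\le\sqrt D$, sending one neighbor's entire data distribution is optimal up to a factor arbitrarily close to one. Our instances are constructed, not trained.

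## 1 Introduction

In DL, nodes train a model by repeatedly averaging with their neighbors, so a backdoor planted by one node can reach all the others. A node can search each received model for a trigger. Under heterogeneous data, however, this search also finds patterns that fool an honest model on that node's data alone, and rejecting all such models harms accuracy.

Biswas et al. [1] address this with Argus. The receivers of a model exchange the triggers they recovered and reject the model only if these are similar. The exchange is short, involves no raw data, and works well in their experiments. Their ejection and convergence guarantees take the resulting error rates as an assumption. This leaves a basic question open: *could a better recovery method, a better similarity metric or a few more messages make this check reliable for every model?*

We show that they could not. In the worst case, the neighbors must exchange a factor $\Theta(D)$ more than one trigger, where $D$ is the number of bits in an image. With less, they do barely better than ignoring the model. This holds even when the backdoor succeeds on every image of every node, and a server holding the data would detect it.

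**Contributions.**

1. We prove that two neighbors need $\Theta(kD)$ bits, for a fixed success threshold and $100\log D\le k\le D$. Below a constant multiple of $kD$, their advantage is $2^{-\Omega(k)}$ on an explicit instance (Theorem 2, Corollary 8). The matching protocol can use triggers and signs alone.
2. We extend the bound to information leakage and to pure differential privacy. The latter gives a tight separation of order $D$ from a trusted server at constant $\varepsilon$. With $d$ neighbors, the communication bound weakens by at most a factor $O(\log^2d)$ (Corollary 5).
3. We obtain the leading constant on a second family, with $k\le\sqrt D$. There, sending one neighbor's data solves the problem, while a slightly shorter protocol has exponentially small advantage (Theorem 4).

## 2 Background and problem formulation

**Backdoors and false alarms.** A sender gives the same model $f$ to its honest neighbors, which we call *witnesses*. Witness $i$ has a private distribution $P_i$ over images $x\in\{0,1\}^D$ that do not belong to the target class $y^*$. Triggers are indexed by $\tau\in\{0,1\}^k$, and $x\oplus\tau$ denotes the image with the trigger applied. The attack success rate at witness $i$ is
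$$\mathrm{ASR}_i(\tau)=\Pr_{x\sim P_i}[f(x\oplus\tau)=y^*].$$

**Definition 1 (Verification).** Fix $\gamma\in(0,1)$. A model is *backdoored* if some trigger has success rate $1$ at every witness. It is *benign* if no trigger has success rate above $\gamma$ at two different witnesses. A *verifier* is a randomized interactive protocol among the witnesses that accepts or rejects. It is *correct* if it rejects every backdoored model and accepts every benign model with probability at least $2/3$.

The definition asks only that the clearest cases be separated. Unless stated otherwise there are two witnesses, the minimum that Argus guarantees with its default of one confirmation.

**Resources.** Each witness knows $f$, $y^*$ and its own distribution exactly, and has unbounded computation. A witness holding only a validation sample is a special case. The *transcript* $\Pi$ consists of the public coins, the messages and the verdict. The *cost* is the largest number of bits sent, including the verdict.

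An *$(\varepsilon,N)$-private* verifier draws $N$ images per witness and uses its data only through them. For every model, changing one image changes the probability of any set of transcripts by at most a factor $e^\varepsilon$. Logarithms are in base two.

**Shortcomings of existing bounds.** Viewing triggers as hypotheses, Definition 1 is a gap version of the distributed realizability problem of Kane et al. [2]. Sending a random sample costs $O(kD)$ bits. The general lower bounds of Balcan et al. [3] for distributed learning are at most linear in $k$. Their bound for proper learning of parities is quadratic, with $D\approx k$. Embedding set disjointness [4] gives $\Omega(D)$. We know of no earlier two-party bound of order $kD$ for this gap problem when $D\gg k$, even for constant advantage. Appendix A discusses further work.

## 3 Design of the hard instance

All linear algebra is over $\mathbb F_2$. The construction uses positive integers $g,t,r$, and a map $\phi:\{0,1\}^k\to\mathbb F_2^\ell$ whose first coordinate is always $1$. We set $D=r\ell$ and $\gamma=2^{-r}$.

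### 3.1 System and threat model

**Data.** An image consists of $r$ vectors $x^1,\dots,x^r\in\mathbb F_2^\ell$. It also has a patch of $k+1$ bits that is blank in clean images. Applying $\tau$ writes $(1,\tau)$ on the patch.

The population has one hidden regularity. A vector $s$ is drawn uniformly subject to $s_1=1$, and all vectors in all images lie in $s^\perp$. Each witness sees a small part of this population. Draw $\tilde A\in\mathbb F_2^{m\times\ell}$ and $\tilde B\in\mathbb F_2^{n\times\ell}$ with independent uniform rows in $s^\perp$. Under $P_1$, the $r$ vectors are independent and uniform in the row space of $\tilde A$. The distribution $P_2$ is defined likewise from $\tilde B$.

**Models.** Fix a base classifier $f_0$ that does not output $y^*$ on these non-target images. For a *key* $c\in\mathbb F_2^\ell$ with $c_1=0$, the model $f_c$ outputs $y^*$ if the patch holds $(1,\tau)$ and
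$$\langle x^a,\,c+\phi(\tau)\rangle=0\qquad\text{for all }a\le r.$$
Otherwise it outputs $f_0(x)$. Every $f_c$ thus has the clean accuracy of $f_0$.

**Senders.** An honest sender picks $c$ uniformly. The attacker picks a uniform trigger $\tau^*$ and sends the model with key $c=s+\phi(\tau^*)$. The attacker knows $s$, but, as in [1], nothing else about the local data. The data have the same law in both cases.

The true and false positive rates (TPR and FPR) of a verifier are its rejection probabilities for the attacker and for the honest sender. Its *advantage* is $\mathrm{Adv}=|\mathrm{TPR}-\mathrm{FPR}|$.

### 3.2 Setting the parameters

Identify triggers with elements of $\mathbb F_{2^k}$, and let
$$\phi_0(\tau)=(1,\tau,\tau^3,\dots,\tau^{2t-1})\in\mathbb F_2^{kt+1}.$$
These are the parity-check columns of an extended BCH code. We use two settings. In the second, $b\ge12$ is an even integer and $\psi$ is a polynomial map to $\mathbb F_2^{kt/b}$ given by Lemma 9. In both, $m=h+g$ and $n=k-h$.

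| | Setting I | Setting II |
|---|---|---|
| $k$ | $50g$ | $b^3g$ |
| Range of $t$ | $16\le t\le2^{g-3}$ | $k\le t\le2^{g-3}$ |
| $\phi$ | $\phi_0$ | $(\phi_0,\psi)$ |
| $\ell$ | $kt+1$ | $kt+kt/b+1$ |
| $h$ | $8g$ | $(b+4)g$ |
| Lower bound $L$ | $kD/(100r)$ | $(1-11/b)\,m\ell$ |

## 4 Complexity analysis

We first state the lower bounds and their consequences for Argus, and then give matching verifiers. The proofs are in Appendices B and C.

### 4.1 Lower bounds

**Theorem 2 (Cost of verification).** In Setting I, $f_c$ is computed by $f_0$ together with a feed-forward ReLU network on the input bits, with skip connections and $O(D\log^2k)$ nonzero weights. With $L=kD/(100r)$:

- **(a)** The attacker's trigger succeeds on every image of the population. With probability at least $1-3\cdot2^{-g}$, the honest model is benign, although each witness has a trigger of success rate $1$.
- **(b)** Every verifier of cost at most $L$ has $\mathrm{Adv}\le8\cdot2^{-g}$.
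- **(c)** For every verifier, the transcript on the honest model satisfies
$$I(\Pi;P_1,P_2\mid c)\ge(\mathrm{Adv}-7\cdot2^{-g})L-1.$$
- **(d)** Every $(\varepsilon,N)$-private verifier with $N\le L/(3\varepsilon)$ has $\mathrm{Adv}\le8\cdot2^{-g}$.

Part (b) covers every trigger recovery method and every similarity metric. Senders differ only in their key of $\ell-1$ bits, so verifying an update costs at least $k/100$ times as much as transmitting it. The exponent in (b) is optimal up to a constant. Indeed, testing one publicly drawn trigger costs two bits, never rejects a benign model, and rejects a backdoored one with probability at least $2^{-k}$.

**Remark 3 (Numerical instance).** The TinyImageNet experiments of [1] use $64\times64$ color images, a $6\times6$ patch and a local threshold of $1/2$. At 8 bits per channel, this format accommodates $g=17$, $t=114$ and $r=1$. On our instance, a verifier that exchanges the equivalent of 950 patches still has TPR and FPR within $10^{-4}$ of each other.

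The constant in $L$ can be made sharp relative to the size of the private data.

**Theorem 4 (Sending the data is optimal).** In Setting II, $P_1$ is described by $H=m\ell=\Theta(kD/(b^2r))$ bits, and the added network has size polynomial in $D$. A verifier of cost $H+1$ has $\mathrm{Adv}\ge1-3\cdot2^{-g}$. Yet statements (a)–(d) of Theorem 2 hold with $L=(1-11/b)H$.

For large $b$ and $g$, the best advantage therefore jumps from almost $0$ to almost $1$ within an arbitrarily small relative window of cost. Additional witnesses do not remove the obstacle.

**Corollary 5 (Many witnesses).** Let $d\ge2$, let $J=\lceil\log d\rceil$, and take the parameters of Setting I. There is an instance with $d$ witnesses, $Jk$-bit triggers and $JD$-bit images with the following properties. The attacker's model is backdoored, and the honest model is benign with probability at least $1-3J2^{-g}$. Every verifier of total cost at most $L$ has $\mathrm{Adv}\le8J2^{-g}$.

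**Remark 6 (Trust state machines).** The two-rate model of [1] treats successive verdicts on a neighbor as independent, with fixed rates. Suppose these are the rates of a verifier from Theorem 2(b). The laws of $T$ verdicts on the two senders are then within total variation distance $8T2^{-g}$. Hence any ejection rule needs $2^{\Omega(k)}$ rounds to separate them with constant advantage. If the witnesses instead keep arbitrary state about a repeated model, Theorem 2(b) applies to their total communication. At a constant number of triggers per round, they need $\Omega(D/r)$ rounds.

### 4.2 Matching verifiers

The upper bounds apply standard tools, and hold for every model and every family of $2^k$ triggers.

**Proposition 7.** There are correct verifiers of each of the following kinds.

- **(a)** One witness sends $\lceil(k+2)/\log(1/\gamma)\rceil$ images, and the other announces the verdict.
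- **(b)** One witness sends at most $2D/(1-\gamma)^2$ triggers, each with a sign, and the other announces the verdict. This verifier never errs.
- **(c)** For fixed $\gamma$ and $\varepsilon\le1$, the verifier is $(\varepsilon,N)$-private with $N=O(kD/\varepsilon)$.

For fixed $\gamma$, a trusted server can release a correct $\varepsilon$-private verdict with $N=O(k+1/\varepsilon)$.

**Corollary 8 (Tight bounds).** Fix $\gamma\in(0,1)$, let $D$ be large, and let $100\log D\le k\le D$. In the worst case over models and trigger families, a correct two-witness verifier needs cost $\Theta(kD)$. For $\varepsilon\le1$, a correct private verifier needs $N=\Theta(kD/\varepsilon)$ images.

## 5 Conclusions

Telling a shared backdoor from local false alarms can cost as much as sending the data. One trigger per neighbor is a factor $\Theta(D)$ too little in the worst case, and below that scale the verdict carries almost no signal. A guarantee for lightweight verification must therefore rest on assumptions about the models or the data.

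**Limitations and future work.** Our models and distributions are constructed, so the results do not contradict the experiments in [1]. Finding properties of trained networks that make one trigger enough remains open. Our witnesses also start with no information about each other's data beyond the model under test. Finally, the privacy bounds are information-theoretic. Cryptography can emulate a server under computational assumptions, although the communication bound still applies to it.

## A Related work

Chorus [5] carries collaborative screening over to language models, again with short messages. Its tests use behavior specific to refusal backdoors, which is the kind of assumption our results call for. Goldwasser et al. [6] construct backdoors that are computationally undetectable. Our obstruction is unconditional, and disappears when the data are pooled.

The bound closest in form to ours is that of Garg, Raz and Tal [7]. For suitable classes, a streaming learner needs either exponentially many examples or memory proportional to the product of the hypothesis and example lengths. See [8] for recent memory bounds for planted detection. These learners read examples one at a time, whereas a witness sees all of its data at once. We borrow from [7] the idea of tracking a posterior, truncating its large values and isolating the examples that correlate with it. What we add is a treatment of interaction: those examples span a small subspace, whose contribution we evaluate directly.

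The independence of BCH columns is classical [9], and our moment estimate follows the extractor argument of [10]. Deriving two-party privacy bounds from communication arguments goes back to [11]. Proposition 7(b) and (c) are applications of [12] and [13].

## B Proofs of Theorems 2 and 4

### B.1 Notations

We treat both settings together, with three more parameters.

| | $j$ | $\Delta$ | $R$ |
|---|---|---|---|
| Setting I | $2g$ | $7g$ | $4gt$ |
| Setting II | $bg$ | $2b^2g$ | $kt/(2b)$ |

Put $M=2^{h-j-g}$, $K=2^{n-\Delta}$ and $\theta=2^{-m-g}$. In both settings, $8t\le2^g$ and $m\le gt$.

Let $U_c$ be the linear involution $y\mapsto y+y_1c$. Define $A=\tilde AU_c$ and $B=\tilde BU_c$, and
$$S_A=\{\tau:A\phi(\tau)=0\},\qquad S_B=\{\tau:B\phi(\tau)=0\}.$$
Since $A\phi(\tau)=\tilde A(c+\phi(\tau))$, the rate $\mathrm{ASR}_1$ equals $1$ on $S_A$ and $2^{-r}$ elsewhere. The same holds for $\mathrm{ASR}_2$ and $S_B$. The honest model is thus benign exactly when $S_A\cap S_B=\emptyset$.

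We may give $A$ to witness 1 and $B$ to witness 2, and regard $c$ as part of the transcript. Write $P_{\rm att}$ and $P_{\rm hon}$ for the laws under the two senders. Write $Q$ for the reference law under which $c$, $A$ and $B$ are independent and uniform.

### B.2 Auxiliary lemmas

**Lemma 9 (Encoding).** In Setting I, and for a suitable $\psi$ in Setting II:

1. The values of $\phi$ at any $2t$ distinct triggers are linearly independent.
2. The values of $\phi$ at any $M$ distinct triggers have rank at least $R$.

*Proof.* Suppose the values of $\phi_0$ on a nonempty set of at most $2t$ triggers sum to zero. By the first coordinate the set has even size, so it contains a nonzero element. Its odd power sums up to degree $2t-1$ vanish. By squaring, all its power sums of degrees $1,\dots,2t$ vanish. This contradicts the invertibility of the Vandermonde matrix of its nonzero elements, and proves (1).

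In Setting I, (1) implies that the $t$-element subsets of $M$ values have distinct sums. Their rank is therefore at least $\log\binom Mt\ge t\log(M/t)\ge4gt$, since $M=2^{5g}$.

In Setting II, let $\ell'=kt/b$, an even integer with $4(k+1)<\ell'\le M$. Embed the triggers in $\mathbb F_{2^{\ell'}}$, and let $\psi$ be a uniformly random polynomial of degree less than $\ell'$. Its values at $\ell'$ distinct triggers are independent and uniform. If their rank is at most $\ell'/2$, some half of them spans the other half. This has probability at most $2^{\ell'}2^{-\ell'^2/4}$. There are at most $2^{k\ell'}$ sets of triggers to consider, so some $\psi$ has rank above $\ell'/2=R$ on all of them. ∎

**Lemma 10 (The three laws).** Under each law, $c$ is uniform and independent of $(A,B)$. The density of $P_{\rm att}$ with respect to $Q$ is $2^{m-h}|S_A\cap S_B|$. The laws $P_{\rm hon}$ and $Q$ coincide on an event $\mathcal F$ that depends only on $(A,B)$ and has probability at least $1-2^{-g}$.

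*Proof.* Put $z=s+c=U_cs$. For both senders, $c$ is uniform and independent of $z$. Given $(c,z)$, the rows of $A$ and $B$ are independent and uniform in $z^\perp$.

For the attacker, $z=\phi(\tau^*)$. Averaging over $\tau^*$ gives the density $2^{m+n-k}|S_A\cap S_B|$, as claimed.

For the honest sender, $z=(1,z')$ with $z'$ uniform. Stack $A$ and $B$, and let $G$ be the result without its first column. Then $G$ is uniform and the first column equals $Gz'$. This column is uniform whenever $G$ has full row rank, which is our event $\mathcal F$. It fails with probability at most $2^{m+n-(\ell-1)}\le2^{-g}$. ∎

For a subspace $V\subseteq\mathbb F_2^m$, define
$$Y_V=2^{\dim V-h}\,\bigl|\{\tau\in S_B:A\phi(\tau)\in V^\perp\}\bigr|.$$
Call $(A,B)$ *balanced* if $Y_V\ge1-2\cdot2^{-g}$ for every $V$ of dimension at most $j$.

**Lemma 11 (Balance).** Under $Q$, the pair $(A,B)$ is balanced with probability at least $1-2^{-g}$.

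*Proof.* We use the following bound of Bellare and Rompel [14]. If $X$ is a sum of $2t$-wise independent indicators with mean $\mu$, and $t\ge2$, then
$$\Pr(|X-\mu|\ge a)\le8\bigl((2t\mu+4t^2)/a^2\bigr)^t.$$
By Lemma 9(1), the count defining $Y_V$ is such a sum, with $\mu=2^{h-\dim V}$. For $\dim V\le j$ we have $\mu\ge2t$, and hence
$$Q(|Y_V-1|\ge\eta)\le8\bigl(4t\,2^{\dim V-h}/\eta^2\bigr)^t.\tag{1}$$

In Setting II, take $\eta=2^{-g}$. The right side of (1) is at most $8\cdot2^{-gt}$, and there are at most $2^{mj}$ subspaces. Since $mj+g+3\le b^3g^2\le gt$, a union bound concludes.

In Setting I, take $\eta=2^{-3g}$ and apply (1) only to the $2^m$ subspaces of dimension at most one. Each fails with probability at most $8\cdot2^{-gt}$, for a total of at most $2^{-g}$. Suppose none fails, and put
$$Z_u=2^{-h}\sum_{\tau\in S_B}(-1)^{\langle u,A\phi(\tau)\rangle}.$$
Orthogonality of characters gives $Y_V=\sum_{u\in V}Z_u$. Thus $|Z_0-1|\le\eta$, and $|Z_u|=|Y_{\{0,u\}}-Y_{\{0\}}|\le2\eta$ for $u\ne0$. For $\dim V\le j$, it follows that $|Y_V-1|\le2^{j+1}\eta=2\cdot2^{-g}$. ∎

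### B.3 A useful transcript must single out a rare set

**Proposition 12.** For every verifier, one can assign to each transcript $\pi$ a set $\mathcal B_\pi$ of pairs $(A,B)$ such that $P_{\rm hon}(\mathcal B_\pi)\le2^{-L-g}$ and
$$\mathrm{Adv}\le7\cdot2^{-g}+P_{\rm hon}\bigl((A,B)\in\mathcal B_\Pi\bigr).$$

*Proof.* **Step 1: the sets.** The probability of a transcript factors into a function of $A$ times a function of $B$. Under $Q$, the two matrices therefore remain independent given $\Pi=\pi$. Fix $\pi$ and define
$$q(\tau)=2^{-h}Q(\tau\in S_B\mid\pi),\qquad\mathcal K=\{\tau:q(\tau)>\|q\|_1/K\}.$$
Then $|\mathcal K|\le K$. Let $q'$ equal $q$ outside $\mathcal K$ and zero on $\mathcal K$, so that $\|q'\|_2^2\le\|q\|_1^2/K$. For $w\in\mathbb F_2^\ell$, put
$$F(w)=\sum_\tau q'(\tau)(-1)^{\langle w,\phi(\tau)\rangle},\qquad\mathcal W=\{w:|F(w)|>\theta\|q\|_1\}.$$
Finally, let
$$V(A)=\operatorname{span}\{u\in\mathbb F_2^m:A^\top u\in\mathcal W\},$$
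$$\mathcal E_\pi=\{(A,B):\dim V(A)>j\ \text{ or }\ |S_B\cap\mathcal K|\ge M\}.$$

**Step 2: each set is rare.** In this step $\pi$ is fixed, and $A,B$ are uniform, without conditioning.

If $|S_B\cap\mathcal K|\ge M$, Lemma 9(2) gives $R$ triggers in $\mathcal K$ whose encodings are linearly independent and lie in the kernel of $B$. This has probability at most $K^R2^{-nR}=2^{-\Delta R}$.

For uniform $w$, the signs in $F(w)$ are uniform and $2t$-wise independent. Expanding the $2t$-th power gives
$$\mathbb E\,F(w)^{2t}\le(2t-1)!!\,\|q'\|_2^{2t}\le\bigl(t\|q\|_1^2/K\bigr)^t.$$
Since $\log(K\theta^2)=k-3h-\Delta-4g$ and $t\le2^g$, Markov's inequality yields
$$|\mathcal W|\,2^{-\ell}\le2^{-t(k-3h-\Delta-5g)}.$$
If $\dim V(A)>j$, then $A^\top$ maps $j$ linearly independent vectors into $\mathcal W$. The images of any fixed such vectors are independent and uniform. Using $m\le gt$, we obtain
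$$Q(\dim V(A)>j)\le\bigl(2^m|\mathcal W|2^{-\ell}\bigr)^j\le2^{-jt(k-3h-\Delta-6g)}.$$

In Setting I, the two exponents are $28g^2t$ and $26g^2t$, while $L=25g^2t+g/2$.

In Setting II, the first exponent is $jkt$ and the second is at least $(1-3/b)jkt$. Moreover $m\ell\le(1+5/b)(1+2/b)jkt$, so both are at least $(1-10/b)m\ell$.

In each setting, both exponents are at least $L+g+1$. Hence $Q(\mathcal E_\pi)\le2^{-L-g}$.

**Step 3: the likelihood ratio.** By Lemma 10, the density of the transcript under $P_{\rm att}$ with respect to $Q$ is
$$\Lambda(\pi)=\mathbb E_Q\bigl[2^{m-h}|S_A\cap S_B|\ \big|\ \pi\bigr].$$
Condition also on $A$, and write $V=V(A)$. Conditional independence and orthogonality give
$$\mathbb E_Q\bigl[2^{m-h}|S_A\cap S_B|\ \big|\ \pi,A\bigr]=2^m\sum_{\tau\in S_A}q(\tau)\ge2^m\sum_{\tau\in S_A}q'(\tau)=\sum_{u\in\mathbb F_2^m}F(A^\top u).$$

If $u\notin V$, then $A^\top u\notin\mathcal W$. These terms contribute at least $-2^m\theta\|q\|_1=-2^{-g}\|q\|_1$. The other terms sum exactly to
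$$\sum_{u\in V}F(A^\top u)=\mathbb E_Q\Bigl[2^{\dim V-h}\bigl|\{\tau\in S_B\setminus\mathcal K:A\phi(\tau)\in V^\perp\}\bigr|\ \Big|\ \pi,A\Bigr].$$

The quantity inside this expectation is nonnegative. If $(A,B)$ is balanced and outside $\mathcal E_\pi$, it is at least
$$Y_V-2^{j-h}M\ge1-3\cdot2^{-g}.$$
Balance covers all small subspaces at once, so it does not matter that $V$ depends on $\pi$ and $A$. Averaging over $A$ gives
$$(1-\Lambda(\pi))_+\le3\cdot2^{-g}+2^{-g}\|q\|_1+Q(\text{unbalanced}\mid\pi)+Q(\mathcal E_\pi\mid\pi).$$

**Step 4: averaging over transcripts.** We have $\mathbb E_Q\|q\|_1=2^{-h}\,\mathbb E_Q|S_B|=1$. By Lemma 11, the total variation distance between the transcripts under $P_{\rm att}$ and $Q$ is
$$\mathbb E_Q(1-\Lambda)_+\le5\cdot2^{-g}+Q\bigl((A,B)\in\mathcal E_\Pi\bigr).$$
Set $\mathcal B_\pi=\mathcal E_\pi\cap\mathcal F$. By Lemma 10, $P_{\rm hon}(\mathcal B_\pi)=Q(\mathcal B_\pi)\le2^{-L-g}$, and
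$$Q\bigl((A,B)\in\mathcal E_\Pi\bigr)\le2^{-g}+P_{\rm hon}\bigl((A,B)\in\mathcal B_\Pi\bigr).$$
The distance between $Q$ and $P_{\rm hon}$ adds at most another $2^{-g}$. ∎

### B.4 Completing the proofs

**Network size.** Computing $\phi_0$ takes at most $t$ multiplications in $\mathbb F_{2^k}$, each using $O(k\log^2k)$ Boolean gates [15]. The inner products take $O(D)$ gates. Every gate uses $O(1)$ ReLU weights, because $u\wedge v=\mathrm{ReLU}(u+v-1)$ and the exclusive or is $u+v-2(u\wedge v)$. In Setting II, Horner's rule computes $\psi$ in polynomial size.

**Part (a).** The attacker has $c+\phi(\tau^*)=s$, which is orthogonal to every vector of the population. Under $Q$, the set $S_A\cap S_B$ has expected size $2^{k-m-n}=2^{-g}$. By pairwise independence and Chebyshev's inequality, one of $S_A,S_B$ is empty with probability at most $2^{m-k}+2^{-h}\le2^{-g}$. Passing to $P_{\rm hon}$ costs another $2^{-g}$.

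For the remaining parts, let $p=P_{\rm hon}((A,B)\in\mathcal B_\Pi)$, so that $\mathrm{Adv}\le7\cdot2^{-g}+p$.

**Part (b).** Fix the key and the public coins, which are independent of $(A,B)$. At most $2^L$ transcripts remain, so a union bound gives $p\le2^L2^{-L-g}=2^{-g}$.

**Part (c).** The event $(A,B)\in\mathcal B_\Pi$ has probability $p$ under the joint law, and at most $2^{-L}$ under the product of the marginals. Data processing for relative entropy gives $I(\Pi;A,B)\ge pL-1$. The key is independent of $(A,B)$, and given the key the messages depend on $(A,B)$ only through $(P_1,P_2)$. This mutual information therefore equals $I(\Pi;P_1,P_2\mid c)$.

**Part (d).** Fix the key. By group privacy, the transcript law on any input is at most $e^{2\varepsilon N}$ times its law on a fixed reference input. Hence $p\le e^{2\varepsilon N}2^{-L-g}\le2^{-g}$.

**The verifier of Theorem 4.** Witness 1 sends a list of $m$ vectors spanning the row space of $\tilde A$. Witness 2 rejects exactly when $S_A\cap S_B\ne\emptyset$. Part (a) gives the stated advantage. ∎

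## C Remaining proofs

### C.1 Proof of Corollary 5

Take $J$ independent copies of Setting I and concatenate their images and triggers. The model outputs $y^*$ when the condition of Section 3.1 holds in every copy. Give the witnesses distinct $J$-bit names. In copy $a$, a witness uses $P_1$ if its $a$-th bit is zero and $P_2$ otherwise.

The attacker plants a trigger in every copy, so its model is backdoored. Any two witnesses differ in some copy. The honest model is therefore benign whenever all its copies are, which has probability at least $1-3J2^{-g}$.

Now replace honest keys by attacker keys, one copy at a time. When copy $a$ changes, two players can simulate the two groups of witnesses defined by bit $a$. They sample all other copies with public coins. By Theorem 2(b), the rejection probability changes by at most $8\cdot2^{-g}$ at each step. ∎

### C.2 Proof of Proposition 7

**Part (a).** Witness 1 sends $\nu=\lceil(k+2)/\log(1/\gamma)\rceil$ independent images. Witness 2 rejects if some trigger with $\mathrm{ASR}_2=1$ succeeds on all of them. A backdoored model is always rejected. A benign one is rejected with probability at most $2^k\gamma^\nu\le1/4$.

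**Part (b).** Let $\beta=(1-\gamma)/2$. Both witnesses maintain a distribution $\hat P$ on $\{0,1\}^D$, initially uniform. Suppose the success rate of some trigger under $P_1$ differs by at least $\beta$ from its rate under $\hat P$. Witness 1 then sends this trigger and the sign $\sigma$ of the difference. Both multiply $\hat P(x)$ by $e^{4\sigma\beta}$ on the images where the trigger succeeds, and renormalize.

By Hoeffding's lemma, each update lowers $\mathrm{KL}(P_1\|\hat P)$ by at least $4\beta^2-(4\beta)^2/8=2\beta^2$ nats. The divergence starts at most at $D\ln2$, so there are at most $2D/(1-\gamma)^2$ updates. At the end, all rates under $\hat P$ are strictly within $\beta$ of those under $P_1$. Witness 2 rejects if some trigger with $\mathrm{ASR}_2=1$ has rate above $1-\beta$ under $\hat P$. This decides both cases without error.

**Part (c).** Let $\beta=(1-\gamma)/8$. Once $N$ exceeds a suitable multiple of $k$, all empirical rates are within $\beta$ of the true ones with probability $0.99$. By Hoeffding's inequality, there is also a list of $\nu=O(k)$ images that reproduces all empirical rates of witness 1 within $\beta/2$.

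Following [13], witness 1 selects one of the $2^{\nu D}$ lists with probability proportional to $\exp(-\varepsilon N\cdot\mathrm{err}/2)$, where $\mathrm{err}$ is the largest discrepancy over triggers. This is $\varepsilon$-private, since $\mathrm{err}$ has sensitivity $1/N$. The probability that $\mathrm{err}>\beta$ is at most $2^{\nu D}e^{-\varepsilon N\beta/4}$, which is below $0.01$ for some $N=O(kD/\varepsilon)$.

Witness 2 then computes the maximum, over triggers, of the smaller of the list's rate and its own empirical rate. On the events above, this statistic is at least $1-2\beta$ for a backdoored model and at most $\gamma+2\beta$ for a benign one. Its sensitivity is $1/N$. Witness 2 adds Laplace noise of scale $1/(\varepsilon N)$ and rejects above $(1+\gamma)/2$.

A trusted server computes the same statistic directly from the two samples, for which $N=O(k+1/\varepsilon)$ suffices. ∎

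### C.3 Proof of Corollary 8

The upper bounds are Proposition 7. For the lower bounds, use Setting I with
$$r=\lceil\log(1/\gamma)\rceil,\qquad g=\left\lfloor\frac{\min\{k,\,D/(17r)\}}{50}\right\rfloor,\qquad t=\left\lfloor\frac{D/r-1}{50g}\right\rfloor.$$
Set unused image bits to zero, and let the model ignore unused trigger bits. For large $D$, we have $16\le t\le2^{g-3}$, $g=\Theta(k)$ and $L=\Theta(kD)$. By Theorem 2(a), a correct verifier has $\mathrm{Adv}\ge1/3-3\cdot2^{-g}>8\cdot2^{-g}$. Parts (b) and (d) then give the two lower bounds. ∎
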